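# Curvature of stochastic dominance constraints and second order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the set of random variables, on an atomless probability space, that dominate a square integrable benchmark in the second order. We prove that this set is everywhere twice epi-differentiable in $\mathscr L_2$, and has an everywhere directionally differentiable projection, if and only if the benchmark distribution has no singular continuous part on the interval of thresholds. The curvature is then given by the second derivative of the utility function that serves as the Lagrange multiplier. For smooth nonconvex problems satisfying polyhedricity and Legendre conditions, this yields a second order condition equivalent to quadratic growth of an augmented Lagrangian. Under a further controllability condition, it is necessary and sufficient for quadratic growth of the problem itself, and it yields expansions of perturbed solutions.

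**Keywords:** stochastic dominance, semi-infinite optimization, second order optimality conditions, epi-differentiability, sensitivity analysis.

## 1. Introduction

Let $(\Omega,\mathscr F,P)$ be an atomless probability space, let $T\subset\mathbb R$ be a nonempty closed interval, bounded or not, and let $Y_0\in\mathscr L_2$ be a benchmark. For $p\in\{1,2\}$ we define the *dominance set*
$$\mathscr A=\{Y\in\mathscr L_p:\ \mathbb E(t-Y)_+\le v(t)\ \text{ for all }t\in T\},\qquad v(t)=\mathbb E(t-Y_0)_+ .$$
Given a Hilbert space $\mathscr X$, a closed convex set $X_0\subset\mathscr X$, and continuously Fréchet differentiable mappings $f:\mathscr X\to\mathbb R$ and $H:\mathscr X\to\mathscr L_p$, we study the problem
$$\min\ f(x)\tag{1}$$
$$\text{s.t. } H(x)\in\mathscr A,\tag{2}$$
$$x\in X_0.\tag{3}$$

Dentcheva and Ruszczyński (2003, 2004) showed that the Lagrange multiplier of (2) is a concave nondecreasing utility function $u$. In Dentcheva and Ruszczyński (2007) they sought necessary and sufficient conditions for nonconvex problems, allowing also a nonsmooth composite objective, and obtained necessary conditions of first order. Sufficient conditions that match necessary ones require the curvature of $\mathscr A$. Our objective is to determine it.

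Suppose that the distribution of $Y_0$ has no singular continuous part on $T$. We prove that $\mathscr A$ is twice epi-differentiable at every point $Y$, for every multiplier. Its second epi-derivative in a critical direction $h$ equals
$$\mathbb E\big[-u''(Y)\,h^2\big],\tag{4}$$
where $u''$ is the almost everywhere derivative and the atoms of the distribution of $Y$ are excluded. No constraint qualification is needed, the set of active thresholds is arbitrary, and neither $u$ nor the distributions need be smooth. The assumption on the benchmark is exact: without it, the projection on $\mathscr A$ fails to be directionally differentiable at some point (Theorems 1 and 2).

We then add (4) to the Hessian of the Lagrangian. Under polyhedricity of $X_0$ and a Legendre condition, positivity of this sum implies quadratic growth and is equivalent to quadratic growth of an augmented Lagrangian. Under a controllability condition, it is also necessary for quadratic growth, and it yields expansions of perturbed solutions (Theorems 3 and 4). Controllability is meant for decisions that can react to the scenario, as in two-stage problems. It typically fails for finite dimensional decisions, and then necessity may fail too.

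Two established theories give explicit second order conditions without a gap. The first requires the constraint set to be polyhedric, so that it has no curvature (Mignot, 1976; Haraux, 1977). The second computes the envelope term of Kawasaki (1988) for semi-infinite constraints that are twice differentiable and have a nondegenerate contact set (Bonnans, Cominetti and Shapiro, 1998; Bonnans and Shapiro, 2000). The set $\mathscr A$ satisfies neither requirement in general. The abstract theory of Do (1992) and Christof and Wachsmuth (2018) leaves the curvature to be calculated for each set.

For dominance constraints, Dentcheva and Römisch (2013) prove stability and directional differentiability of the optimal value in the convex case, and Dentcheva and Ruszczyński (2025) refine the first order conditions. Conditional second moments appear in the Hessian of Value-at-Risk for smooth densities (Gourieroux, Laurent and Scaillet, 2000). Continuity of projections in the convex order is studied by Alfonsi and Jourdain (2025). To our knowledge, the second epi-derivative of $\mathscr A$ has not been calculated before.

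## 2. First order properties of the dominance set

We write $\mathbb E[X;B]=\mathbb E[X\mathbb 1_B]$, and we identify events that differ by a null set. Let $\nu$ be the distribution of the point of $T$ nearest to $Y_0$, let $q$ be the quantile function of $\nu$, and put $c=\inf_T v\ge0$. As in Ogryczak and Ruszczyński (2002), we use the conjugate function
$$\ell(\alpha)=\sup_{t\in T}\,[\alpha t-v(t)]=\int_0^\alpha q(\beta)\,d\beta-c,\qquad 0\le\alpha\le1 .$$
For $0<\alpha<1$ the supremum is attained at $t=q(\alpha)$. Since $\mathbb E(t-Y)_+=\max_B\mathbb E[t-Y;B]$, we have $Y\in\mathscr A$ if and only if
$$s_Y(B):=\mathbb E[Y;B]-\ell(P(B))\ge0\quad\text{for all } B\in\mathscr F .$$
The set function $s_Y$ is submodular, because $\ell$ is convex.

Fix $Y\in\mathscr A$. We call an event $B$ *tight* if it is null or $s_Y(B)=0$. Then $\mathbb E[Y'-Y;B]\ge0$ for all $Y'\in\mathscr A$. Monotone limits of tight events are tight.

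We call $t\in T$ *active* if $\mathbb E(t-Y)_+=v(t)$. If $B$ is tight and $0<P(B)<1$, then $t=q(P(B))$ satisfies $\mathbb E[t-Y;B]=v(t)$. Hence $t$ is active and
$$\{Y<t\}\subset B\subset\{Y\le t\}.\tag{5}$$
Conversely, every $B$ satisfying (5) for an active $t$ is tight.

The following lemma adapts the greedy construction of Edmonds (1970).

**Lemma 1** *Let $B_0\subset B_1$, where $B_0$ is tight and $S=B_1\setminus B_0$ has positive probability. Let $\mathscr A'$ consist of all $Y'\in\mathscr A$ equal to $Y$ outside $S$. Consider two cases:*

*(a) $B_1=\Omega$ and $J=(0,\infty)$;*

*(b) $B_1$ is tight, $J=\mathbb R$, and $\mathscr A'$ is further restricted by $\mathbb EY'=\mathbb EY$.*

*If $V\in\mathscr L_p^*$ and $\mathbb E[V(Y'-Y)]\ge0$ on $\mathscr A'$, then $C_r=B_0\cup(S\cap\{V>r\})$ is tight for almost all $r\in J$. In case (a), $V\ge0$ on $S$.*

*Proof.* The last claim holds because increasing $Y$ preserves feasibility.

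Choose $U$, uniform on $[0,1]$, such that $B_i=\{U\le P(B_i)\}$ for $i=0,1$, and $V$ is a nonincreasing function of $U$ on $S$. For small $\varepsilon>0$ put $Y^\varepsilon=q(U)-(c/\varepsilon)\mathbb 1_{\{U\le\varepsilon\}}$. This is a nondecreasing function of $U$, and
$$\mathbb E[Y^\varepsilon;U\le\alpha]=\ell(\alpha)+c\,(1-\alpha/\varepsilon)_+ .\tag{6}$$
Thus $Y^\varepsilon\in\mathscr A$ and $\mathbb E[Y^\varepsilon-Y;B_0]=0$.

Let $Y'$ equal $Y^\varepsilon$ on $S$ and $Y$ elsewhere. For an event $B$ put $\tilde B=(B\cup B_0)\cap B_1$. Submodularity and $s_Y\ge0$ give $s_Y(\tilde B)\le s_Y(B)$. As $B\cap S=\tilde B\cap S$, it follows that
$$s_{Y'}(B)\ge s_{Y'}(\tilde B)=s_{Y^\varepsilon}(\tilde B)\ge0 .$$
In case (b), formula (6) also gives $\mathbb EY'=\mathbb EY$. Hence $Y'\in\mathscr A'$. Integrating over the level sets of $V$ and using (6), we obtain
$$0\le\mathbb E[V(Y'-Y)]=\int_J\mathbb E[Y^\varepsilon-Y;C_r]\,dr\le c\,\big|\{r\in J:0<P(C_r)<\varepsilon\}\big|-\int_{\{r\in J:\,P(C_r)>0\}}s_Y(C_r)\,dr .$$
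The first term on the right vanishes unless $c>0$ and $B_0$ is null. In that case $V$ is essentially bounded above on $S$, for otherwise $\mathbb E[V(Y'-Y)]\to-\infty$ as $\varepsilon\downarrow0$. The sets in the first term are then bounded and decrease to the empty set. Thus the last integral is zero. ■

We call $Z\in\mathscr L_p^*$ a *multiplier at $Y$* if $-Z\in N_{\mathscr A}(Y)$, that is, if $\mathbb E[Z(Y'-Y)]\ge0$ for all $Y'\in\mathscr A$. The next lemma is a form of the utility representation of multipliers that needs no constraint qualification.

**Lemma 2** *Let $Z$ be a multiplier at $Y$. Then $Z\ge0$, and the events $\{Z>r\}$, $r\ge0$, and $\{Z\ge r\}$, $r>0$, are tight. There is an upper semicontinuous concave nondecreasing $u:\mathbb R\to[-\infty,\infty)$ such that $Z\in\partial u(Y)$ a.s. and*
$$\mathbb E[Z(Y'-Y)]\ge\mathbb E\,D(Y')\quad\text{for all }Y'\in\mathscr A,\qquad\text{where } D(y)=u(Y)+Z(y-Y)-u(y).\tag{7}$$

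*Proof.* The first assertions follow from Lemma 1(a) with $B_0=\emptyset$, by taking monotone limits. If $Z$ is constant, take $u(y)=Zy$.

Otherwise let $z_0<z_1\le\infty$ be the essential bounds of $Z$, and put $t_r=q(P(Z>r))$ for $z_0<r<z_1$. This is a nonincreasing function of $r$. By (5), each $t_r$ is active, and almost surely
$$Y\le t_r\ \text{ for } r<Z,\qquad Y\ge t_r\ \text{ for } r>Z.\tag{8}$$
Fix $z_*\in(z_0,z_1)$ and define
$$u(y)=z_*y-\int_{z_0}^{z_*}(y-t_r)_+\,dr-\int_{z_*}^{z_1}(t_r-y)_+\,dr .$$
This function is upper semicontinuous, concave and nondecreasing. Replacing $z_*$ by $Z(\omega)$ changes it only by the constant $\int_{z_*}^{Z}t_r\,dr$, which is finite by (8). Using (8) again, we get
$$D(y)=\int_{z_0}^{Z}(y-t_r)_+\,dr+\int_Z^{z_1}(t_r-y)_+\,dr\ge0,$$
so that $Z\in\partial u(Y)$. For $Y'\in\mathscr A$ and $z_0<r<z_1$ we have
$$\mathbb E[Y'-Y;Z>r]=v(t_r)-\mathbb E[t_r-Y';Z>r]\ge\mathbb E[(Y'-t_r)_+;Z>r]+\mathbb E[(t_r-Y')_+;Z\le r].$$
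For the remaining $r>0$ the left side is nonnegative. Integration over $r>0$ gives (7). ■

We now parametrize the graph of $\partial u$ by the proximal mapping:
$$\eta(w)=\arg\max_y\big\{u(y)-\tfrac12(y-w)^2\big\},\qquad\zeta(w)=\eta(w)-w\in\partial u(\eta(w)).$$
Both $\eta$ and $-\zeta$ are nondecreasing and Lipschitz with constant 1. With $W=Y-Z$ we have $Y=\eta(W)$ and $Z=\zeta(W)$. The maximal value $u(\eta(w))-\frac12\zeta(w)^2$ has derivative $\zeta(w)$. Therefore $u\circ\eta$ is finite and continuous, and
$$D(\eta(W+\delta))=\int_0^\delta\big(Z-\zeta(W+\beta)\big)\,d\beta-\tfrac12\big(Z-\zeta(W+\delta)\big)^2.\tag{9}$$

Let $\Omega_0$ be the event that $Z$ equals an atom of its distribution. Let $\Omega_c$ be the event that neither $Y$ nor $Z$ equals an atom of its own distribution. Both events are determined by $W$. We define the exposed face and the critical cone:
$$\mathscr A_Z=\{Y'\in\mathscr A:\mathbb E[Z(Y'-Y)]=0\},$$
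$$\mathscr C=\{h\in\mathscr L_p:\ \mathbb E[Zh]=0,\ \ \mathbb E[h;B]\ge0\text{ for all tight }B\}.$$
The closed cone generated by $\mathscr A_Z-Y$ is denoted by $\mathscr R$. Clearly, $\mathscr R\subset\mathscr C$.

**Lemma 3** *The distribution of $Y$ on $\Omega_c$ is atomless and does not exceed $\nu$. Every $h\in\mathscr C$ satisfies*
$$h\mathbb 1_{\Omega_0}\in\mathscr R,\qquad h=0\ \text{ outside }\Omega_0\cup\Omega_c,\qquad\mathbb E[h\,|\,W]=0\ \text{ on }\Omega_c .$$

*Proof.* Write $Z$ as a nonincreasing function of a uniform variable $U$. Outside $\Omega_0$, the variable $Z$ almost surely avoids any given countable set. In particular, it avoids $z_0$, $z_1$, and the discontinuities of $r\mapsto t_r$. By (8), $Y=t_Z=q(U)$ there, which proves the first claim.

Let $h\in\mathscr C$. The integrand in $0=\mathbb E[Zh]=\int_0^\infty\mathbb E[h;Z>r]\,dr$ is nonnegative and right continuous. Hence
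$$\mathbb E[h;Z>r]=0\quad(r\ge0),\qquad \mathbb E[h;Z\ge r]=0\quad(r>0).\tag{10}$$

Let $z$ be an atom of $Z$, and let $V\in\mathscr L_p^*$ be nonnegative on $\mathscr A_Z-Y$. Apply Lemma 1 with $B_0=\{Z>z\}$ and $B_1=\{Z\ge z\}$, in case (a) if $z=0$ and in case (b) otherwise. In both cases $\mathscr A'\subset\mathscr A_Z$. By (10),
$$\mathbb E[Vh;Z=z]=\int_J\mathbb E[h;C_r]\,dr\ge0 .$$
The bipolar theorem gives $h\mathbb 1_{\{Z=z\}}\in\mathscr R$. Summing over $z$, we get $h\mathbb 1_{\Omega_0}\in\mathscr R$.

Next, let $t$ be an atom of $Y$, and let $r$ lie strictly between the essential bounds of $Z$ on $\{Y=t\}$. By (8), $t=t_r$. By (5), the event $\{Z>r\}$ remains tight when any part of $\{Y=t\}$ is added or removed. In view of (10), $h\le0$ on $\{Y=t,\,Z>r\}$ and $h\ge0$ on $\{Y=t,\,Z\le r\}$. Letting $r$ run over the rationals, we find that $h=0$ on $\{Y=t\}\setminus\Omega_0$.

Consequently, $h\mathbb 1_{\Omega_c}=h\mathbb 1_{\Omega\setminus\Omega_0}$, and by (10) this variable has zero conditional expectation given $Z$. The monotone function $\zeta$ takes only countably many values more than once. Thus, outside $\Omega_0$, the variable $W$ is almost surely a Borel function of $Z$. The last claim follows. ■

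Taking $Z=0$ shows that the inequalities for tight events describe the tangent cone $T_{\mathscr A}(Y)$. Thus $\mathscr C=T_{\mathscr A}(Y)\cap Z^\perp$ for every multiplier. If $\nu$ is purely atomic, then $\Omega_c$ is null and $\mathscr C=\mathscr R$, so that $\mathscr A$ is polyhedric.

## 3. Curvature of the dominance set

For $\tau>0$ we introduce the second order difference quotient
$$\Delta_\tau(h)=\begin{cases}\dfrac2\tau\,\mathbb E[Zh]&\text{if }Y+\tau h\in\mathscr A,\\[4pt]+\infty&\text{otherwise.}\end{cases}$$
It is convex, lower semicontinuous and nonnegative.

**Definition 1** *The set $\mathscr A$ is* twice epi-differentiable *at $Y$ for $Z$, with second epi-derivative $\Gamma$, if for every sequence $\tau_k\downarrow0$ the functions $\Delta_{\tau_k}$ converge to $\Gamma$ in the sense of Mosco:*

*(M1) $\liminf\Delta_{\tau_k}(h_k)\ge\Gamma(h)$ whenever $h_k\to h$ weakly;*

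*(M2) every $h$ is the strong limit of a sequence $h_k$ with $\Delta_{\tau_k}(h_k)\to\Gamma(h)$.*

**Definition 2** *The pair $(Y,Z)$ is* regular *if the distribution of $W=Y-Z$ on $\Omega_c$ is absolutely continuous.*

Lipschitz functions map null sets to null sets. Hence $W$ has an absolutely continuous distribution on every event on which $Y$ or $Z$ has one.

For a regular pair, $\zeta$ is differentiable at $W$ almost surely on $\Omega_c$. On this event we put
$$\lambda=-\zeta'(W)\in[0,1],\qquad\kappa=\frac{\lambda}{1-\lambda}\in[0,\infty].$$
Elsewhere we put $\lambda=\kappa=0$, and we use the convention $\infty\cdot0=0$. The weight $\kappa$ is the same for all concave $u$ with $Z\in\partial u(Y)$, because two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide.

Estimates of the following kind, and their failure for Cantor-type measures, are known in optimal transport (see Aussedat, 2025, 2026). We give a direct proof.

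**Lemma 4** *Suppose that $W$ has a density, $g$ is bounded, and $\mathbb E[g\,|\,W]=0$. Then there are variables $W_\tau$, distributed as $W$, such that $g_\tau=(W_\tau-W)/\tau$ is uniformly bounded and $g_\tau\to g$ in $\mathscr L_1$ as $\tau\downarrow0$.*

*Proof.* Let $W_\tau$ have the distribution of $W$ and be comonotone with $W+\tau g$. The quantile functions of these two variables differ by at most $\tau\|g\|_\infty$, so $|g_\tau-g|\le\|g\|_\infty$. Moreover,
$$\mathbb E|g_\tau-g|=\epsilon_\tau(g):=\frac1\tau\int\big|P(W\le t)-P(W+\tau g\le t)\big|\,dt .$$
We have $|\epsilon_\tau(g)-\epsilon_\tau(g')|\le\mathbb E|g-g'|$ for any $g'$. Let $g'$ take finitely many values $\gamma_i$, and let $\rho_i$ be the density of $W$ on $\{g'=\gamma_i\}$. Continuity of translations in $\mathscr L_1(\mathbb R)$ gives
$$\epsilon_\tau(g')=\int\Big|\sum_i\frac1\tau\int_{t-\tau\gamma_i}^t\rho_i\Big|\,dt\ \longrightarrow\ \int\Big|\sum_i\gamma_i\rho_i\Big|\,dt=\mathbb E\big|\mathbb E[g'\,|\,W]\big|\le\mathbb E|g-g'| .$$
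It remains to let $g'\to g$. ■

**Theorem 1** *Let $Z$ be a multiplier at $Y\in\mathscr A$. If the pair $(Y,Z)$ is regular, then $\mathscr A$ is twice epi-differentiable at $Y$ for $Z$, and*
$$\Gamma(h)=\begin{cases}\mathbb E[\kappa h^2]&\text{if }h\in\mathscr C,\\+\infty&\text{otherwise.}\end{cases}\tag{11}$$
*If $\nu$ has no singular continuous part, then every pair is regular. In this case $\kappa=0$ where $Y$ equals an atom of its distribution, and $\kappa=-u''(Y)$ almost surely elsewhere.*

*Proof.* By (9), almost surely on $\Omega_c$ we have, as $\delta\to0$,
$$\frac{Z-\zeta(W+\delta)}{\delta}\to\lambda,\qquad\frac{\eta(W+\delta)-Y}{\delta}\to1-\lambda,\qquad\frac{2D(\eta(W+\delta))}{\delta^2}\to\lambda(1-\lambda).\tag{12}$$
All three ratios lie in $[0,1]$. Fix a sequence $\tau_k\downarrow0$.

We first prove (M1). Passing to a subsequence, we may assume that $\Delta_{\tau_k}(h_k)$ has a finite limit. Then $Y_k=Y+\tau_kh_k\in\mathscr A$ and $\mathbb E[Zh_k]\to0$, so $h\in\mathscr C$.

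Let $g$ be bounded and zero outside $\Omega_c$. Put $y_k=\eta(W+\tau_kg)$ and $z_k=\zeta(W+\tau_kg)$. Since $z_k\in\partial u(y_k)$, we have $D(Y_k)\ge D(y_k)+(Z-z_k)(Y_k-y_k)$. Inequality (7) yields
$$\Delta_{\tau_k}(h_k)\ge\mathbb E\Big[\frac{2D(y_k)}{\tau_k^2}+2\,\frac{Z-z_k}{\tau_k}\Big(h_k-\frac{y_k-Y}{\tau_k}\Big)\Big].$$
The weakly convergent sequence $h_k$ is uniformly integrable. By (12), the right side converges to $\mathbb E[2\lambda gh-\lambda(1-\lambda)g^2]$. On $\Omega_c$, take for $g$ the truncation of $h/(1-\lambda)$ to $[-n,n]$, with $0/0=0$. As $n\to\infty$, the integrand increases to $\kappa h^2$. This proves (M1).

To prove (M2), define
$$\bar\Gamma(h)=\inf\{\limsup\Delta_{\tau_k}(h_k):h_k\to h\text{ strongly}\}.$$
A diagonal argument shows that the infimum is attained and that $\bar\Gamma$ is lower semicontinuous. It suffices to show that $\bar\Gamma(h)\le\Gamma(h)$ when $\Gamma(h)<\infty$.

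For $y\in\mathscr A_Z-Y$, $\beta>0$ and large $k$, convexity of $\mathscr A$ gives
$$\Delta_{\tau_k}\big((1-\beta\tau_k)h_k+\beta y\big)\le\Delta_{\tau_k}(h_k).$$
Hence adding an element of $\mathscr R$ does not increase $\bar\Gamma$. By Lemma 3, $\bar\Gamma(h)\le\bar\Gamma(h\mathbb 1_{\Omega_c})$.

Let $h^{[n]}$ be the truncation of $h$ to $[-n,n]$, and put
$$\Omega_n=\Omega_c\cap\{|W|\le n,\ \kappa\le n\},\qquad h^n=\mathbb 1_{\Omega_n}\big(h^{[n]}-\mathbb E[h^{[n]}\,|\,W]\big).$$
We have $h=0$ where $\kappa=\infty$, so Lemma 3 gives $h^n\to h\mathbb 1_{\Omega_c}$ in $\mathscr L_p$. Since $\kappa$ is a function of $W$, also $\mathbb E[\kappa(h^n)^2]\le\mathbb E[\kappa h^2]$. It remains to show that $\bar\Gamma(h^n)\le\mathbb E[\kappa(h^n)^2]$, and we may assume $P(\Omega_n)>0$.

Apply Lemma 4 on $\Omega_n$, with the conditional probability and $g=h^n/(1-\lambda)$. Extend $W_{\tau_k}$ by $W$ outside $\Omega_n$, and put $Y_k=\eta(W_{\tau_k})$. Then $Y_k$ has the distribution of $Y$, so $Y_k\in\mathscr A$. By (12), $(Y_k-Y)/\tau_k\to(1-\lambda)g=h^n$ in $\mathscr L_p$. On $\Omega_n$ the variables $u(Y_k)$ and $u(Y)$ are bounded and equally distributed. Therefore
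$$\frac2{\tau_k^2}\,\mathbb E[Z(Y_k-Y)]=\frac2{\tau_k^2}\,\mathbb E\,D(Y_k)\ \longrightarrow\ \mathbb E[\lambda(1-\lambda)g^2]=\mathbb E[\kappa(h^n)^2].$$
This proves (M2).

Finally, suppose that $\nu$ has no singular continuous part. By Lemma 3, the distribution of $Y$ on $\Omega_c$ is absolutely continuous. Thus the pair is regular, and $\partial u$ is differentiable at $Y$ almost surely on $\Omega_c$. There $\zeta'(W)=u''(Y)\eta'(W)$, which means $\kappa=-u''(Y)$.

If $Z$ equals an atom $z$ and $Y$ does not equal an atom, then $Y$ is almost surely interior to the interval $\{y:z\in\partial u(y)\}$. Hence $u''(Y)=0=\kappa$. ■

We now show that the assumption on $\nu$ is exact. Convex sets with a nondifferentiable projection are known to exist (see Shapiro, 1994). The next theorem identifies them among dominance sets.

**Theorem 2** *Let $p=2$, and let $\Pi$ be the metric projection on $\mathscr A$. The following statements are equivalent:*

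*(i) the distribution of $Y_0$ has no singular continuous part on $T$;*

*(ii) $\mathscr A$ is twice epi-differentiable at every point for every multiplier;*

*(iii) $\Pi$ is directionally differentiable at every point of $\mathscr L_2$.*

*If they hold, then with $Y=\Pi(W)$ and $Z=Y-W$,*
$$\Pi'(W;g)=\arg\min_{h\in\mathscr C}\ \mathbb E\big[(h-g)^2+\kappa h^2\big].\tag{13}$$

*Proof.* Theorem 1 gives (i)⇒(ii). The quotient $(\Pi(W+\tau g)-Y)/\tau$ minimizes $\|h-g\|_2^2+\Delta_\tau(h)$. Mosco convergence of closed proper convex functions on a Hilbert space implies strong convergence of their proximal mappings (Attouch, 1984, Theorem 3.26). This gives (ii)⇒(iii), and it proves (13) at every regular pair.

Suppose now that $\nu$ has a singular continuous part $\nu_s\ne0$. It is carried by a Lebesgue null Borel set $N\subset\operatorname{int}T$ that contains no atom of $\nu$. Take $Y$ distributed as $Y_0$ and an independent symmetric sign $\sigma$, and put $g=\sigma\mathbb 1_{\{Y\in N\}}\neq0$.

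All $t\in T$ are active, so the variables $\mathbb 1_{\{Y\le t\}}$, $t\in T$, are multipliers. Let $\mathscr Z_0$ be the convex cone that they generate, and let $\mathscr Z$ be its closure in $\mathscr L_2$. For each $\tau>0$, the quotient
$$h_\tau(Z)=\big(\Pi(Y-Z+\tau g)-Y\big)/\tau$$
is continuous in $Z\in\mathscr Z$. We exhibit two dense subsets of $\mathscr Z$ on which it has different limits.

If $Z\in\mathscr Z_0$, then $\Omega_c$ is null, the pair is regular, and $\kappa=0$. By (5) and the independence of $\sigma$, we have $g\in\mathscr C$. Thus (13) gives $h_\tau(Z)\to g$.

Next, let $Z=Z^0+\varepsilon\,\nu_s([Y,\infty))$ with $Z^0\in\mathscr Z_0$ and $\varepsilon>0$. These variables belong to $\mathscr Z$ and are dense in it. On $\{Y\in N\}$ the second summand is uniformly distributed, and $Z^0$ takes finitely many values. Hence $Z$ has an absolutely continuous distribution on this event, which is therefore contained in $\Omega_c$. On the rest of $\Omega_c$, the distribution of $Y$ is absolutely continuous. Thus the pair is regular.

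The Lipschitz function $\eta$ has derivative zero almost everywhere on $\eta^{-1}(N)$. Therefore $\kappa=\infty$ wherever $g\ne0$, and (13) gives $h_\tau(Z)\to0$.

It follows that, for every $n$, each of the open sets
$$\bigcup_{\tau<1/n}\{Z:\|h_\tau(Z)-g\|_2<\|g\|_2/3\},\qquad\bigcup_{\tau<1/n}\{Z:\|h_\tau(Z)\|_2<\|g\|_2/3\}$$
is dense in $\mathscr Z$. By Baire's theorem, all these sets have a common element $Z$. For it, $h_\tau(Z)$ has no limit, so (iii) fails at $Y-Z$. ■

## 4. Optimality conditions. The nonconvex case

Let $\hat x$ be feasible in (1)–(3), and put $Y=H(\hat x)$ and $A=H'(\hat x)$. We assume that $Z$ is a multiplier at $Y$ such that the Lagrangian
$$L(x)=f(x)-\mathbb E[ZH(x)]$$
satisfies $-L'(\hat x)\in N_{X_0}(\hat x)$. For $p=1$ and compact $T$, such a $Z$ exists at every local minimum satisfying the differential constraint qualification of Dentcheva and Ruszczyński (2007, Theorem 5). Define
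$$X_Z=\{x\in X_0:L'(\hat x)(x-\hat x)=0\},\qquad\mathscr K=T_{X_0}(\hat x)\cap\ker L'(\hat x),$$
$$Q_\tau(d)=\frac2{\tau^2}\big[L(\hat x+\tau d)-L(\hat x)-\tau L'(\hat x)d\big].$$
We make three assumptions throughout this section.

**(A1)** The pair $(Y,Z)$ is regular. This is automatic if $\nu$ has no singular continuous part.

**(A2)** The set $X_0$ is polyhedric at $\hat x$ for $L'(\hat x)$, that is, $\mathscr K=T_{X_Z}(\hat x)$.

**(A3)** There is a continuous quadratic form $Q$ with the following property. If $\tau_k\downarrow0$ and $d_k\to d$ weakly, then $\liminf Q_{\tau_k}(d_k)\ge Q(d)$, and $Q_{\tau_k}(d_k)\to Q(d)$ if and only if $d_k\to d$ strongly.

Assumption (A3) holds if $L$ is twice Fréchet differentiable and its Hessian is a Legendre form. In finite dimension every quadratic form is a Legendre form.

For $x=\hat x+\tau d\in X_0$ and $Y'=Y+\tau h\in\mathscr A$ we have the identity
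$$\frac2{\tau^2}\Big(f(x)-f(\hat x)+\mathbb E[Z(Y'-H(x))]\Big)=\frac2\tau L'(\hat x)d+Q_\tau(d)+\Delta_\tau(h).\tag{14}$$
The first and third terms on the right are nonnegative.

Necessity requires a constraint qualification.

**Definition 3** *The* controllability condition *holds if $Y\in\mathscr L_2$, the operator $A$ is bounded from $\mathscr X$ to $\mathscr L_2$, and there exist $g_1,\dots,g_m\in\mathscr L_2$, $m\ge0$, such that $\Gamma(g_i)<\infty$ and*
$$A\operatorname{cone}(X_Z-\hat x)-\operatorname{cone}\big((\mathscr A_Z-Y)\cap\mathscr L_2\big)-\operatorname{cone}\{g_1,\dots,g_m\}=\mathscr L_2.\tag{15}$$
*If $p=1$, we require two more properties. First, $Y_S=Y+A(x_S-\hat x)$ is an interior point of $\mathscr A$ for some $x_S\in X_0$. Second, for every $d$ there is $w(d)\in\mathscr L_1$ such that*
$$H(\hat x+\tau d')=Y+\tau Ad'+\tau^2w(d)+o(\tau^2)\quad\text{in }\mathscr L_1,\ \text{ as }\tau\downarrow0,\ d'\to d.\tag{16}$$

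Here "cone" denotes the generated convex cone, including zero. Equation (15) holds, for example, if $X_0=\mathscr X$ and $A$ maps onto $\mathscr L_2$. The interior point requirement follows from the differential constraint qualification (Dentcheva and Ruszczyński, 2007, proof of Theorem 4).

**Lemma 5** *Assume the controllability condition. Let $d\in\mathscr K$, $e\in\mathscr L_2$, $\Gamma(Ad+e)<\infty$, and $\tau_k\downarrow0$. Then for large $k$ there are $x_k\in X_0$ such that $H(x_k)+\tau_ke\in\mathscr A$, $(x_k-\hat x)/\tau_k\to d$, and*
$$f(x_k)=f(\hat x)-\tau_k\mathbb E[Ze]+\frac{\tau_k^2}2\big[Q(d)+\Gamma(Ad+e)\big]+o(\tau_k^2).\tag{17}$$

*Proof.* Let $\Xi$ be the set of all
$$\xi=(x,y,\alpha)\in(X_Z-\hat x)\times(\mathscr A_Z-Y)\times\mathbb R^m_+\quad\text{with}\quad\|\xi\|:=\|x\|+\|y\|_2+|\alpha|\le1,$$
where $|\alpha|=\sum_i|\alpha_i|$. Put $M\xi=Ax-y-\sum_i\alpha_ig_i$. The set $\Xi$ is closed and convex, and $M(\Xi)$ is absorbing by (15). By the generalized open mapping theorem (Robinson, 1976), $M(\Xi)$ contains a ball of some radius $\rho>0$ about zero in $\mathscr L_2$.

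The assertion is invariant under $(d,e,\tau_k)\mapsto(\beta d,\beta e,\tau_k/\beta)$ for $\beta>0$. We may therefore assume that $h=Ad+e$ satisfies $\|h\|_2\le\rho/4$. By Theorem 1 in $\mathscr L_2$, choose sequences $h_k\to h$ and $g_{ik}\to g_i$ as in (M2). By (A2), choose $d_k\to d$ with $\hat x+2\tau_kd_k\in X_Z$.

If $p=2$, put
$$R_k(x)=\tau_k^{-1}\big[H(\hat x+\tau_k(d_k+x))-Y\big]-A(d_k+x).$$
If $p=1$, put $R_k(x)=\tau_kw_k$, where $w_k$ is the truncation of $w(d)$ at the level $\tau_k^{-1/2}$. Consider the equation in $\mathscr L_2$
$$A(d_k+x)+R_k(x)+e=(1-|\alpha|-\tau_k)h_k+y+\sum_i\alpha_ig_{ik}.\tag{18}$$
It has the form $M\xi+E_k(\xi)=0$. Here $E_k(0)\to0$, and for large $k$ the map $E_k$ is Lipschitz on $\Xi$ with constant $\rho/2$.

We solve it by iteration, starting from $\xi=0$. If the current residual is $r$, we add to $\xi$ an element of $(\|r\|_2/\rho)\,\Xi$ that $M$ maps to $-r$. Each step at least halves the residual. The iterates stay in $(2\|E_k(0)\|_2/\rho)\,\Xi$ and converge to a solution $\xi_k=(x^k,y^k,\alpha^k)$. In particular, $\xi_k\to0$.

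Put $x_k=\hat x+\tau_k(d_k+x^k)\in X_Z$, and let $Y_k$ be $Y$ plus $\tau_k$ times the right side of (18) at $\xi_k$. Then $Y_k$ is a convex combination of $Y+\tau_kh_k$, $Y+y^k$, and the points $Y+\tau_kg_{ik}$. Thus $Y_k\in\mathscr A$, and
$$\frac2{\tau_k^2}\mathbb E[Z(Y_k-Y)]=(1-|\alpha^k|-\tau_k)\Delta_{\tau_k}(h_k)+\sum_i\alpha^k_i\Delta_{\tau_k}(g_{ik})\ \longrightarrow\ \Gamma(h).$$
If $p=2$, then $H(x_k)+\tau_ke=Y_k$, and (14) gives (17).

If $p=1$, then (16) gives $\varepsilon_k:=\|H(x_k)+\tau_ke-Y_k\|_1=o(\tau_k^2)$, and (17) again follows from (14). It remains to restore feasibility. Let $\mathscr A$ contain the closed ball of radius $\delta>0$ about $Y_S$. Put $\theta_k=2\varepsilon_k/\delta$ and $x_k'=x_k+\theta_k(x_S-x_k)\in X_0$. Then
$$\big\|H(x_k')+\tau_ke-(1-\theta_k)Y_k-\theta_kY_S\big\|_1\le\varepsilon_k+o(\theta_k)\le\theta_k\delta,$$
so $H(x'_k)+\tau_ke\in\mathscr A$. Replacing $x_k$ by $x_k'$ changes $x_k$ and $f(x_k)$ by $o(\tau_k^2)$. ■

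For $\varrho>0$ we define the augmented Lagrangian
$$L_\varrho(x)=\inf_{Y'\in\mathscr A}\big\{f(x)+\mathbb E[Z(Y'-H(x))]+\varrho\|Y'-H(x)\|_p^2\big\}.$$
Given Theorem 1, the first part of the next proof follows a known pattern (see Christof and Wachsmuth, 2018; and, for augmented Lagrangians in finite dimension, Mohammadi, Mordukhovich and Sarabi, 2021).

**Theorem 3** *Assume (A1)–(A3), and consider the following statements:*

*(i) $Q(d)+\mathbb E[\kappa(Ad)^2]>0$ for all nonzero $d\in\mathscr K$ with $Ad\in\mathscr C$;*

*(ii) for some $\varrho,\gamma>0$, we have $L_\varrho(x)\ge f(\hat x)+\gamma\|x-\hat x\|^2$ for all $x\in X_0$ near $\hat x$;*

*(iii) for some $\gamma>0$, we have $f(x)\ge f(\hat x)+\gamma\|x-\hat x\|^2$ for all feasible $x$ near $\hat x$.*

*Then (i) and (ii) are equivalent, and they imply (iii). Under the controllability condition all three are equivalent, and if $\hat x$ is a local minimum, then (i) holds with "$\ge$" in place of "$>$".*

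*Proof.* Suppose that (i) holds and (ii) fails. Then there are $x_k\in X_0$, $x_k\to\hat x$, and $Y_k\in\mathscr A$ such that
$$f(x_k)-f(\hat x)+\mathbb E[Z(Y_k-H(x_k))]+k\|Y_k-H(x_k)\|_p^2<\tfrac1k\|x_k-\hat x\|^2 .$$
Necessarily $\tau_k=\|x_k-\hat x\|>0$. Put $d_k=(x_k-\hat x)/\tau_k$ and $h_k=(Y_k-Y)/\tau_k$. Passing to a subsequence, assume that $\tau_k\downarrow0$ and $d_k\to d$ weakly. By (14),
$$\frac2{\tau_k}L'(\hat x)d_k+Q_{\tau_k}(d_k)+\Delta_{\tau_k}(h_k)+\frac{2k}{\tau_k^2}\|Y_k-H(x_k)\|_p^2<\frac2k .$$
The second term is bounded below by (A3), and the others are nonnegative. Hence $d\in\mathscr K$ and $\|Y_k-H(x_k)\|_p=o(\tau_k)$, so that $h_k\to Ad$ weakly. By (M1) and (A3), $Q(d)+\Gamma(Ad)\le0$. Condition (i) forces $d=0$. Then $Q_{\tau_k}(d_k)\to0$, and (A3) gives $d_k\to0$ strongly. This contradicts $\|d_k\|=1$.

Suppose that (ii) holds, and let $d\in\mathscr K$ with $\Gamma(Ad)<\infty$. Choose $\tau_k\downarrow0$ and $d_k\to d$ with $x_k=\hat x+\tau_kd_k\in X_Z$. Choose $h_k\to Ad$ as in (M2). Using $Y'=Y+\tau_kh_k$ in the definition of $L_\varrho(x_k)$, we obtain from (14) that $Q(d)+\Gamma(Ad)\ge2\gamma\|d\|^2$. This proves (i).

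The choice $Y'=H(x)$ shows that (ii) implies (iii).

Finally, assume controllability, and let the inequality in (iii) hold with some $\gamma\ge0$. Lemma 5 with $e=0$ gives $Q(d)+\Gamma(Ad)\ge2\gamma\|d\|^2$ on $\mathscr K$. ■

The same curvature determines the response of solutions to a perturbation of the outcome.

**Theorem 4** *Assume (A1)–(A3), the controllability condition, and condition (i) of Theorem 3. Let $\mathscr V$ be a neighborhood of $\hat x$ on which (ii) holds. For $e\in\mathscr L_2$ put*
$$\vartheta(\tau)=\inf\{f(x):x\in X_0\cap\mathscr V,\ H(x)+\tau e\in\mathscr A\}.$$
*Then the problem*
$$\min\big\{Q(d)+\mathbb E[\kappa(Ad+e)^2]:\ d\in\mathscr K,\ Ad+e\in\mathscr C\big\}\tag{19}$$
*has a solution, its optimal value $\mu$ is finite, and*
$$\vartheta(\tau)=f(\hat x)-\tau\,\mathbb E[Ze]+\tfrac12\tau^2\mu+o(\tau^2)\quad\text{as }\tau\downarrow0 .$$
*If $x_\tau$ is feasible and $o(\tau^2)$-optimal for $\vartheta(\tau)$, then the distance from $(x_\tau-\hat x)/\tau$ to the solution set of (19) tends to zero.*

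*Proof.* Let $\mu$ be the infimum in (19). We have $\Gamma=0$ on $\mathscr A_Z-Y$, and the domain of $\Gamma$ is a convex cone. Representing $-e$ by (15), we see that $\mu<\infty$. By Lemma 5,
$$\limsup_{\tau\downarrow0}\frac2{\tau^2}\big[\vartheta(\tau)-f(\hat x)+\tau\mathbb E[Ze]\big]\le\mu.\tag{20}$$
For $x$ feasible in the perturbed problem, (ii) with $Y'=H(x)+\tau e$ gives
$$\gamma\|x-\hat x\|^2\le f(x)-f(\hat x)+\tau\mathbb E[Ze]+\varrho\tau^2\|e\|_p^2 .$$
Hence $\vartheta(\tau)$ is finite for small $\tau$, and $d_\tau=(x_\tau-\hat x)/\tau$ is bounded.

From any sequence $\tau_k\downarrow0$ extract a subsequence with $d_{\tau_k}\to d$ weakly. Apply (14) with $Y'=H(x_{\tau_k})+\tau_ke$. The corresponding $h_k$ converge weakly to $Ad+e$. By (20), (M1) and (A3), we get $d\in\mathscr K$ and $Q(d)+\Gamma(Ad+e)\le\mu$. Thus $d$ solves (19), and all these estimates are equalities in the limit. This gives the expansion of $\vartheta$. It also gives $Q_{\tau_k}(d_{\tau_k})\to Q(d)$, so $d_{\tau_k}\to d$ strongly by (A3). ■

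## 5. Application to two-stage problems

Let $p=1$, $T=[a,b]$, and $P(Y_0<a)>0$. The decision is $x=(x_1,x_2)\in\mathbb R^l\times\mathscr L_2(\Omega;\mathbb R^n)$, and $X_0$ restricts $x_1$ to a convex polyhedron. We put
$$f(x)=\mathbb E\,\phi(x_1,x_2(\omega),\omega),\qquad[H(x)](\omega)=\chi(x_1,x_2(\omega),\omega).$$
The integrands are measurable in $\omega$ and twice continuously differentiable in $(x_1,x_2)$, with uniformly bounded Hessians. At $\hat x$, we assume that $\phi$, $\chi$ and $\nabla\phi$ are square integrable, $\nabla\chi$ is bounded, and $\|\nabla_{x_2}\chi\|$ is bounded away from zero.

**Corollary 1** *Suppose that $\nu$ has no singular continuous part. Let $Z$ be a multiplier as in Section 4, and suppose that $\nabla^2_{x_2x_2}(\phi-Z\chi)$ is positive definite, uniformly in all arguments. Then quadratic growth holds at $\hat x$ if and only if*
$$\mathbb E\Big[\big\langle(\nabla^2\phi-Z\,\nabla^2\chi)\,d,d\big\rangle-u''(Y)\,\langle\nabla\chi,d\rangle^2\Big]>0$$
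*for all nonzero $d\in\mathscr K$ with $\langle\nabla\chi,d\rangle\in\mathscr C$. The derivatives are evaluated at $\hat x$, and the second term is omitted where $Y$ equals an atom of its distribution.*

*Proof.* The bounds on the Hessians give continuous differentiability of $f$ and $H$ and, by dominated convergence, expansion (16). Assumptions (A1) and (A2) are immediate.

The operator $A$ maps the second stage directions onto $\mathscr L_2$, so (15) holds with $m=0$. Since $v>0$ on $T$, we have $\mathbb E(t-Y-1)_+<v(t)$ for all $t\in T$. By compactness of $T$, the point $Y_S=Y+1$ is interior to $\mathscr A$.

For large $\beta$, the function $L(x)+\beta\|x_1\|^2$ is strongly convex and has a Lipschitz gradient. Its second order quotients have the same properties, uniformly in $\tau$. Their values and gradients converge strongly at each $d$, by dominated convergence. The strong convexity inequality at the weak limit $d$ gives (A3) for this function. As $x_1$ is finite dimensional, (A3) holds for $L$ as well. Theorem 3 completes the proof. ■

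We close with two examples. In both, $Y$ is distributed as $Y_0$, and $\sigma$ is a symmetric sign independent of $Y$.

**Example 1** This example shows how the curvature decides optimality. Let $p=2$, $T=\mathbb R$, $X_0=\mathscr X=\mathscr L_2$ and $H(x)=x$, and let $Y_0$ be uniform on $[0,1]$. Take a concave nondecreasing Lipschitz function $u$ and $\beta>0$, and put
$$f(x)=\mathbb E[u'(Y)x]+\tfrac12\|x-Y\|_2^2-\tfrac\beta2\big(\mathbb E[\sigma x]\big)^2 .$$
At $\hat x=Y$ the multiplier is $Z=u'(Y)$, and $Q(d)=\|d\|_2^2-\beta(\mathbb E[\sigma d])^2$. By the Cauchy–Schwarz inequality,
$$(\mathbb E[\sigma d])^2\le\mathbb E[(1+\kappa)d^2]\ \mathbb E[(1+\kappa)^{-1}],$$
with equality at $d=\sigma/(1+\kappa)\in\mathscr C$. By Theorem 3, quadratic growth holds exactly when
$$\beta\int_0^1\frac{dt}{1-u''(t)}<1 .$$
If the left side exceeds one, then $\hat x$ is not a local minimum. For $u'(t)=1-t$ on $[0,1]$, the threshold is $\beta=2$, although $Q$ is indefinite for all $\beta>1$. If $1-u'$ is the Cantor function on $[0,1]$, the threshold is $\beta=1$.

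**Example 2** The controllability condition cannot be dropped from the necessity part of Theorem 3. Let $Y_0$ be uniform on $[-1,1]$, $T=\{0\}$, and $X_0=\mathbb R^2$. Put
$$H(x)=Y+x_1\sigma+x_2,\qquad f(x)=x_2-x_1^2/4 .$$
Near $\hat x=0$, constraint (2) reads $x_1^2+(1-x_2)^2\le1$. Hence $f(x)\ge\|x\|^2/4$ at feasible points, and (iii) holds. The multiplier is $Z=2\cdot\mathbb 1_{\{Y<0\}}$, so $\kappa=0$. The critical direction $d=(1,0)$ has $Q(d)=-1/2$, so (i) and (ii) fail.

## References

Alfonsi, A. and Jourdain, B. (2025) Wasserstein projections in the convex order: regularity and characterization in the quadratic Gaussian case. arXiv:2506.23981.

Attouch, H. (1984) *Variational Convergence for Functions and Operators.* Pitman, Boston.

Aussedat, A. (2025) On the structure of the geometric tangent cone to the Wasserstein space. *J. Differential Equations.*

Aussedat, A. (2026) Characterization of measures on the real line that are critically unstable under small shifts. arXiv:2603.00775.

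Bonnans, J.F., Cominetti, R. and Shapiro, A. (1998) Sensitivity analysis of optimization problems under second order regular constraints. *Mathematics of Operations Research* **23**, 806–831.

Bonnans, J.F. and Shapiro, A. (2000) *Perturbation Analysis of Optimization Problems.* Springer-Verlag, New York.

Christof, C. and Wachsmuth, G. (2018) No-gap second-order conditions via a directional curvature functional. *SIAM Journal on Optimization* **28**, 2097–2130.

Dentcheva, D. and Römisch, W. (2013) Stability and sensitivity of stochastic dominance constrained optimization models. *SIAM Journal on Optimization* **23**, 1672–1688.

Dentcheva, D. and Ruszczyński, A. (2003) Optimization with stochastic dominance constraints. *SIAM Journal on Optimization* **14**, 548–566.

Dentcheva, D. and Ruszczyński, A. (2004) Optimality and duality theory for stochastic optimization problems with nonlinear dominance constraints. *Mathematical Programming* **99**, 329–350.

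Dentcheva, D. and Ruszczyński, A. (2007) Composite semi-infinite optimization. *Control and Cybernetics* **36**, No. 3.

Dentcheva, D. and Ruszczyński, A. (2025) Subdifferentials of convex operators valued in the space of integrable functions with application to risk-averse optimization. arXiv:2511.05348.

Do, C.N. (1992) Generalized second-order derivatives of convex functions in reflexive Banach spaces. *Trans. Amer. Math. Soc.* **334**, 281–301.

Edmonds, J. (1970) Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and Their Applications.* Gordon and Breach, New York, 69–87.

Gourieroux, C., Laurent, J.P. and Scaillet, O. (2000) Sensitivity analysis of Values at Risk. *Journal of Empirical Finance* **7**, 225–245.

Haraux, A. (1977) How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *J. Math. Soc. Japan* **29**, 615–631.

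Kawasaki, H. (1988) An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Mathematical Programming* **41**, 73–96.

Mignot, F. (1976) Contrôle dans les inéquations variationnelles elliptiques. *J. Functional Analysis* **22**, 130–185.

Mohammadi, A., Mordukhovich, B.S. and Sarabi, M.E. (2021) Parabolic regularity in geometric variational analysis. *Trans. Amer. Math. Soc.* **374**, 1711–1763.

Ogryczak, W. and Ruszczyński, A. (2002) Dual stochastic dominance and related mean-risk models. *SIAM Journal on Optimization* **13**, 60–78.

Robinson, S.M. (1976) Regularity and stability for convex multivalued functions. *Mathematics of Operations Research* **1**, 130–143.

Shapiro, A. (1994) Directionally nondifferentiable metric projection. *J. Optim. Theory Appl.* **81**, 203–204.
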